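# Eigen Analysis for the Metropolis Algorithm on a Matroid

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The Metropolis chains diagonalized by Diaconis and Hanlon, on the cube and on the conjugacy classes of the symmetric group, have eigenvalues linear in the temperature parameter $\theta$. We show that both come from a single chain, defined on the flats of any simple matroid and weighted by the Möbius function. The full spectrum of this chain is linear in $\theta$ exactly when the lattice of flats is modular. A linear bound, however, always holds: with $N$ elements and $0<\theta\le 1$, the second eigenvalue is at most $1-(1+\theta)/N$, its value on the cube. Equality holds exactly when there is a coloop. The proof uses the Hodge–Riemann relations. As a consequence of the sharp constant, the Potts partition function of a loopless matroid with $q<0$ is log-concave in the antiferromagnetic couplings.

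## 1. Introduction

Let $\pi$ be a probability on a finite set which falls off geometrically, at rate $\theta$, with the distance from a base point. The Metropolis algorithm turns a random walk on the set into a chain with stationary distribution $\pi$ by refusing some of the outward steps. As a rule this destroys whatever was known about the eigenvalues of the walk. Diaconis and Hanlon (1992), building on Hanlon (1992), found exceptions. On the $N$-cube the eigenvalues become $1-j(1+\theta)/N$. For random transpositions, lumped to conjugacy classes, they are again linear in $\theta$, and the eigenvectors come from Jack symmetric functions.

This paper asks what the two examples have in common, and how much of the linear dependence on $\theta$ is left when the group is taken away. The normalizing constants, $(1+\theta)^N$ and $\prod_{i<n}(1+i\theta)$, give a hint. Up to a change of variable they are the characteristic polynomials of two matroids, the free matroid and the complete graph. Section 2 constructs a Metropolis chain on the flats of any simple matroid and recovers both examples from it.

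Section 3 decides when every eigenvalue is linear in $\theta$. This happens for modular lattices and for no others. In particular, for $n\ge4$ the linearity in the Jack example is a feature of the lumped chain only.

The main result is in section 4. For every simple matroid on $N$ elements and every $\theta\in(0,1]$, the nontrivial eigenvalues lie in
$$\Big[-\theta,\ 1-\frac{1+\theta}{N}\Big].$$
Thus no matroid has a smaller spectral gap than the cube, at any temperature. This comes from comparison with a slower chain, whose gap and slowest eigenfunctions we find exactly for every simple matroid. The final section uses the exact constant to prove log-concavity for the Potts model with negative $q$.

Jiang (2015) proved cutoff from the identity in the Jack example, and Diaconis and Ram (2000) found further solvable Metropolis chains using Hecke algebras. Among walks on matroids, those of Brown (2000) have explicit eigenvalues but are in general not reversible. The bases exchange walk was analyzed by Anari, Liu, Oveis Gharan and Vinzant (2024).

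The work closest to ours concerns Möbius weights. Leake, Lindberg and Oveis Gharan (2025) prove spectral inequalities for flags of flats, and ask for rapid mixing when the partition function is the Möbius invariant. The preprints [20] and [21] bound the gaps of down-up walks on weighted flags and on no-broken-circuit bases, and obtain approximation schemes for this invariant. Polynomial mixing for such weights is therefore not new in itself. The contribution here is the chain on flats, its optimal constant with the cases of equality, and the consequences of that constant.

Our one deep input is the degree one Hodge–Riemann inequality of Adiprasito, Huh and Katz (2018). Babaee and Huh (2017) relate inequalities of this kind to graph Laplacians, and Dong, Liu and Mao (2026) also draw a weighted inequality for flats from the Hodge–Riemann relations. No novelty is claimed for the specialization in Lemma 3. Bounding a gap by expanding the square of the generator is Bochner's method, as in Boudou, Caputo, Dai Pra and Posta (2006).

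## 2. The Metropolis algorithm on a lattice of flats

This section defines the chain and identifies the classical examples. For matroid terminology see Oxley (2011).

Fix a simple matroid of rank $d$ on a set $E$ with $N\ge1$ elements. Let $r$ be its rank function and $L$ its lattice of flats. A *line* is a flat of rank 2, and a *hyperplane* is a flat of rank $d-1$. A *coloop* is an element whose complement is a hyperplane. Write $F\vee e$ for the closure of $F\cup\{e\}$, and $F\lessdot G$ if $G$ covers $F$. Let $\rho(F)$ be the number of flats covering $F$, so that $\rho(e)=\rho(\{e\})$ counts the lines through $e$. As $G$ runs over the covers of $F$, the sets $G\setminus F$ partition $E\setminus F$.

Let $\mu$ be the Möbius function of $L$, and put $w(F)=(-1)^{r(F)}\mu(\emptyset,F)$. Weisner's theorem (Stanley (2012, sections 3.9–3.10)) gives

$$w(G)=\sum_{F\lessdot G,\ e\notin F}w(F)\qquad\text{for every } e\in G. \tag{2.1}$$

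Since $w(\emptyset)=1$, all $w(F)$ are positive. For $\theta>0$ define

$$\pi(F)=\frac{w(F)\,\theta^{r(F)}}{Z},\qquad Z=\sum_{F\in L}w(F)\,\theta^{r(F)}. \tag{2.2}$$

Identity (2.1) supplies a base chain. From the flat $G$, choose $e\in E$ uniformly. If $e\notin G$, step up to $G\vee e$. If $e\in G$, step down to a flat $F\lessdot G$ avoiding $e$, chosen with probability $w(F)/w(G)$. This chain is reversible with respect to $w$. For $0<\theta\le1$, the Metropolis rule accepts every downward step and accepts an upward step with probability $\theta$. The resulting matrix $M$ has, for $F\lessdot G$,

$$M(F,G)=\frac{\theta\,|G\setminus F|}{N},\qquad M(G,F)=\frac{|G\setminus F|}{N}\,\frac{w(F)}{w(G)}. \tag{2.3}$$

Its diagonal entries are $M(F,F)=(1-\theta)(1-|F|/N)$, and its other entries vanish. It is irreducible and reversible with respect to $\pi$.

For example, for a triangle with edges $a,b,c$, order the flats as $\emptyset,a,b,c,E$. Then $w=(1,1,1,1,2)$ and

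$$M=\frac13\begin{pmatrix}3-3\theta&\theta&\theta&\theta&0\\ 1&2-2\theta&0&0&2\theta\\ 1&0&2-2\theta&0&2\theta\\ 1&0&0&2-2\theta&2\theta\\ 0&1&1&1&0\end{pmatrix}. \tag{2.4}$$

EXAMPLE 1. In the free matroid every subset is a flat and $w\equiv1$. Then $M$ is the chain on the cube in section 3 of Diaconis and Hanlon (1992).

EXAMPLE 2. For the complete graph $K_n$ we have $N=\binom n2$. The flats are set partitions, and $w=\prod_B(|B|-1)!$ over the blocks $B$. Two blocks of sizes $a$ and $b$ merge with probability $\theta ab/N$. A block of size $j=a+b$ splits into two specified pieces of sizes $a$ and $b$ with probability $a!\,b!/((j-1)!\,N)$. Summing over the pieces gives $j/N$ if $a\ne b$, and $j/(2N)$ if $a=b$. These are the chances that a random transposition splits a given $j$-cycle in the same way. So $M$, lumped by block sizes, is the chain $m_n^\theta$ in section 4 of Diaconis and Hanlon (1992).

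It is convenient to work with $H=N(I-M)=H_0+\theta H_1$, where

$$H_0f(G)=\sum_{F\lessdot G}|G\setminus F|\,\frac{w(F)}{w(G)}\big(f(G)-f(F)\big),\qquad H_1f(F)=\sum_{e\notin F}\big(f(F)-f(F\vee e)\big).$$

Each of $H_0$ and $H_1$ is triangular when flats are ordered by rank. The diagonal entries of $H_1$ are $N-|F|$. Those of $H_0$ are $|F|$, as one sees by summing (2.1) over $e$. In $L^2(\pi)$ the Dirichlet form is

$$\langle f,Hf\rangle=\theta\sum_{F\lessdot G}\pi(F)\,|G\setminus F|\,\big(f(G)-f(F)\big)^2. \tag{2.5}$$

Write $1=\beta_0>\beta_1\ge\beta_2\ge\cdots$ for the eigenvalues of $M$. The last of them is the same for all matroids.

LEMMA 1. *For $0<\theta\le1$, the smallest eigenvalue of $M$ is $-\theta$.*

PROOF. For $f(F)=(-\theta)^{-r(F)}$ we have $H_0f(F)=(1+\theta)|F|f(F)$ and $\theta H_1f(F)=(1+\theta)(N-|F|)f(F)$. Thus $Hf=N(1+\theta)f$. Conjugating $H$ by the diagonal matrix with entries $(-1)^{r(F)}$ gives an irreducible nonnegative matrix and makes this eigenvector positive. By the Perron–Frobenius theorem, $N(1+\theta)$ is the largest eigenvalue of $H$. $\square$

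## 3. A solvable case: modular lattices

The lattice $L$ is *modular* if $r(F)+r(G)=r(F\vee G)+r(F\cap G)$ for all flats $F,G$. Two standard facts are needed. First, $L$ is modular if and only if every hyperplane meets every line (Oxley (2011, section 6.9)). Second, in any simple matroid, the modular factorization theorem of Stanley (1971) gives

$$w(G)=|G\setminus F|\,w(F)\quad\text{if $F\lessdot G$ and $F$ meets every line contained in $G$.} \tag{3.1}$$

THEOREM 1. *If $L$ is modular, the eigenvalues of $M$ are*
$$1-\frac{\rho(Y)+\theta\,(N-|Y|)}{N},\qquad Y\in L.$$

PROOF. Let $g_Y(F)$ be $1$ if $F\subseteq Y$ and $0$ otherwise. These functions form a basis, and $H_1g_Y=(N-|Y|)g_Y$.

The value $H_0g_Y(G)$ is zero unless $G\cap Y\lessdot G$, in which case it is $-1$ by (3.1). By modularity, $G\cap Y\lessdot G$ if and only if $Y\lessdot G\vee Y$. Hence $H_0g_Y=-\sum_{Y'\gtrdot Y}(g_{Y'}-g_Y)$, and
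$$Hg_Y=\big(\rho(Y)+\theta(N-|Y|)\big)g_Y-\sum_{Y'\gtrdot Y}g_{Y'}.$$
So $H$ is triangular in this basis. $\square$

For example, (2.4) has eigenvalues $1$, $\frac23(1-\theta)$ three times, and $-\theta$. For the lattice of subspaces of $\mathbb F_q^d$, the eigenvalues of $H$ are
$$\frac{q^j-1}{q-1}\,(1+\theta q^{d-j}),\qquad 0\le j\le d.$$
Lumping this chain by dimension gives the recurrence for the $q$-Krawtchouk polynomials of Stanton (1980), with $\theta$ as the free parameter.

Say that $M$ has *linear spectrum* if there are constants $a_j,b_j$ such that, for all $\theta\in(0,1]$, the eigenvalues of $H$ with multiplicity are $a_j+\theta b_j$.

THEOREM 2. *The chain $M$ of a simple matroid has linear spectrum if and only if $L$ is modular.*

EXAMPLE. In $K_4$, attach numbers $u_1,u_2,u_3$ with sum zero to the three perfect matchings. Consider functions equal to $\alpha u_i$ on each edge of the $i$th matching, to $\gamma u_i$ on the matching itself, and to zero on all other flats. Then $H$ acts on $(\alpha,\gamma)$ by
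$$\begin{pmatrix}1+5\theta&-\theta\\-2&2+4\theta\end{pmatrix},$$
with eigenvalues $\frac12\big(3+9\theta\pm\sqrt{1+6\theta+\theta^2}\big)$.

The proof of Theorem 2 uses the behavior of the spectrum near $\theta=0$.

LEMMA 2. *For any simple matroid, exactly $N$ eigenvalues of $H$ tend to $1$ as $\theta\to0$. They are*
$$1+(N-\rho(e))\,\theta+o(\theta),\qquad e\in E.$$

PROOF. The eigenvalue $1$ of $H_0$ has algebraic multiplicity $N$. For $e\in E$, set $\psi_e(\emptyset)=0$ and $\psi_e(\{e'\})=\delta_{ee'}$. The equation $H_0\psi_e=\psi_e$ holds at these flats, and it determines $\psi_e$ recursively on the larger ones. On a line with $m$ points, $\psi_e$ equals $1/(m-1)$ if the line contains $e$, and $0$ otherwise.

The functionals $\ell_e(f)=f(\{e\})-f(\emptyset)$ satisfy $\ell_eH_0=\ell_e$ and $\ell_{e'}(\psi_e)=\delta_{ee'}$. So the eigenvalue is semisimple, and the first order coefficients of its perturbations are the eigenvalues of the matrix $\ell_{e'}(H_1\psi_e)$ (Kato (1976, Chapter II, section 2.3)).

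Now $H_1\psi_e$ equals $-1$ at $\emptyset$ and at each point $e'\neq e$. It equals $N-1-\rho(e)$ at the point $e$. The matrix is therefore diagonal, with entries $N-\rho(e)$. $\square$

PROOF OF THEOREM 2. Theorem 1 gives one direction. For the other, suppose that
$$\det(zI-H_0-\theta H_1)=\prod_j(z-a_j-\theta b_j). \tag{3.2}$$
This is an identity of polynomials in $z$ and $\theta$.

If the matroid is a direct sum, then $L$ is a product and $w$ is multiplicative. The functions of one factor form an invariant subspace, on which $H$ acts as the operator of that summand. By unique factorization, each summand has linear spectrum. Products of modular lattices are modular, so we may assume that the matroid is connected and $N\ge2$.

The terms of top degree in (3.2) show that the $b_j$ are the eigenvalues $N-|F|$ of $H_1$. Comparing with Lemma 2 gives *distinct* flats $F_e$, $e\in E$, with
$$|F_e|=\rho(e). \tag{3.3}$$
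These flats are proper, since $\rho(e)<N$.

Let $h$ be the largest size of a proper flat, so that $\rho(e)\le h$ for all $e$. Let $\mathcal H$ be the set of flats of size $h$. They are hyperplanes. Let $U$ be the union of their complements.

If $G\in\mathcal H$ and $e\notin G$, the lines joining $e$ to the $h$ points of $G$ are distinct. Hence $\rho(e)=h$, and every line through $e$ meets $G$. This has two consequences. By (3.3), $|U|\le|\mathcal H|$. Also, each $G\in\mathcal H$ meets every line, so $w(G)=w(E)/(N-h)$ by (3.1).

Now apply (2.1) to the flat $E$. Each $e\in U$ is avoided by at most $N-h$ members of $\mathcal H$, with equality only if every hyperplane avoiding $e$ belongs to $\mathcal H$. Counting the pairs $(e,G)$ with $e\notin G\in\mathcal H$ gives
$$(N-h)\,|\mathcal H|\le (N-h)\,|U|.$$
Since $|U|\le|\mathcal H|$, equality holds for every $e\in U$.

Thus a cocircuit (the complement of a hyperplane) which meets $U$ is the complement of a member of $\mathcal H$, and so lies in $U$. In a connected matroid any two elements lie in a common cocircuit. Therefore $U=E$, and every hyperplane belongs to $\mathcal H$. Every hyperplane then meets every line, and $L$ is modular. $\square$

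## 4. The second eigenvalue for a general matroid

For a general matroid the eigenvalues are not linear, but the largest nontrivial one has a linear bound. To see this, slow the chain down by deleting the factors $|G\setminus F|$. Define

$$Cf(G)=\theta\sum_{K\gtrdot G}\big(f(G)-f(K)\big)+\sum_{F\lessdot G}\frac{w(F)}{w(G)}\big(f(G)-f(F)\big).$$

Then $-C$ generates an irreducible chain in continuous time, reversible with respect to $\pi$. Its Dirichlet form is

$$\mathcal C(f)=\langle f,Cf\rangle=\theta\sum_{F\lessdot G}\pi(F)\big(f(G)-f(F)\big)^2. \tag{4.1}$$

Let $1_e(F)$ be $1$ if $e\in F$ and $0$ otherwise.

THEOREM 3. *Consider any simple matroid on $N\ge1$ elements.*

(a) *For every $\theta>0$, the smallest nonzero eigenvalue of $C$ is $1+\theta$. Its eigenspace has basis $1_e-\theta/(1+\theta)$, $e\in E$. In particular, for every real function $f$ on $L$,*
$$(1+\theta)\operatorname{Var}_\pi(f)\le\mathcal C(f). \tag{4.2}$$

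(b) *For $0<\theta\le1$, the Metropolis chain (2.3) satisfies*
$$\beta_1\le1-\frac{1+\theta}{N}.$$
*The multiplicity of $1-(1+\theta)/N$ as an eigenvalue of $M$ is the number of coloops.*

The proof expands $\|Cf\|^2$. Two covers of a flat always lie in an interval of length two, so the square of the upward part is a sum over such intervals. Two flats covered by a common flat need not lie in such an interval. The next lemma bounds the square of the downward part by a sum over these intervals nonetheless.

LEMMA 3. *Let $K$ be a nonempty flat and $\varphi$ a real function on $L$. Then*

$$\frac1{w(K)}\Big(\sum_{G\lessdot K}w(G)\varphi(G)\Big)^2\ \ge\ \sum_{G\lessdot K}w(G)\varphi(G)^2+\sum_Fw(F)\Big[\varphi(F)^2-\sum_{F\lessdot G\lessdot K}\big(\varphi(G)-\varphi(F)\big)^2\Big], \tag{4.3}$$

*where $F$ runs over the flats of rank $r(K)-2$ contained in $K$.*

PROOF. By restriction we may take $K=E$, of rank $d$. For $d=1$ the two sides are equal. For $d=2$, put $s=\sum_G\varphi(G)$ and $z=\varphi(\emptyset)$. The claim is then $s^2/(N-1)\ge2sz-(N-1)z^2$, which holds by completing the square.

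Let $d\ge3$. The real Chow ring of the matroid has a generator $x_Y$ for each nonempty proper flat $Y$. Its relations are $x_Yx_{Y'}=0$ for incomparable $Y,Y'$, and
$$\sum_{Y\ni e}x_Y=\sum_{Y\ni e'}x_Y\qquad(e,e'\in E). \tag{4.4}$$
In degree $d-1$ there is a linear functional $\deg$ equal to $1$ on the monomial of each maximal chain. By (4.4), the class $\eta=\sum_{Y\not\ni e}x_Y$ does not depend on $e$. Adiprasito, Huh and Katz (2018, Lemmas 9.6 and 9.7, where $\eta$ is called $\beta$) prove that every $\xi$ of degree one satisfies
$$\deg(\xi^2\eta^{d-3})\,\deg(\eta^{d-1})\le\deg(\xi\eta^{d-2})^2. \tag{4.5}$$
We compute these degrees for $\xi=\sum\varphi(Y)x_Y$, summed over the flats of ranks $d-1$ and $d-2$.

For $e\in Y$ we have $\eta x_Y=\sum x_{Y'}x_Y$, summed over the nonempty flats $Y'\subset Y$ avoiding $e$. Induction on the rank gives
$$\eta^jx_Y=0\quad\text{for } j\ge r(Y). \tag{4.6}$$
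Hence, for $r(Y)\ge2$,
$$\eta^{r(Y)-1}x_Y=\sum_{Y'\lessdot Y,\ e\notin Y'}\eta^{r(Y')-1}x_{Y'}x_Y.$$
This is the recursion (2.1). It follows by induction on $j$ that
$$\deg(\eta^{j-1}x_{Y_j}x_{Y_{j+1}}\cdots x_{Y_{d-1}})=w(Y_j)$$
for every chain $Y_j\lessdot\cdots\lessdot Y_{d-1}$ with $r(Y_i)=i$ and $j\ge1$.

Let $G$ denote a flat of rank $d-1$, and $F$ a flat of rank $d-2$. We have shown that
$$\deg(\eta^{d-2}x_G)=w(G),\qquad\deg(\eta^{d-2}x_F)=0,\qquad\deg(\eta^{d-3}x_Fx_G)=w(F)\ \text{ if }F\lessdot G.$$
Thus $\deg(\xi\eta^{d-2})=\sum_Gw(G)\varphi(G)$. Expanding one factor $\eta$ and using (2.1) gives $\deg(\eta^{d-1})=w(E)$.

The squares remain. Take $e\in G$ and $e'\notin G$, and multiply (4.4) by $\eta^{d-3}x_G$. The right side vanishes. By (4.6) and (2.1),
$$\deg(\eta^{d-3}x_G^2)=-\sum_{F\lessdot G,\ e\in F}w(F)=w(G)-\sum_{F\lessdot G}w(F).$$
Next take $e\in F$ and $e'\notin F$, and multiply (4.4) by $\eta^{d-3}x_F$. On the left only $F$ and its $\rho(F)$ covers contribute. On the right only $F\vee e'$ does. Hence
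$$\deg(\eta^{d-3}x_F^2)=(1-\rho(F))\,w(F).$$
These values show that $\deg(\xi^2\eta^{d-3})$ is the right side of (4.3). So (4.3) is (4.5). $\square$

PROOF OF THEOREM 3. (a) Write $C=D-\theta A$, where
$$Af(F)=\sum_{G\gtrdot F}\big(f(G)-f(F)\big),\qquad Df(K)=\sum_{G\lessdot K}\frac{w(G)}{w(K)}\big(f(K)-f(G)\big).$$
For an interval $[F,K]$ of length two, with middle flats $G_1,\dots,G_m$, put
$$a_i=f(G_i)-f(F),\qquad z=f(K)-f(F),\qquad s=\sum_ia_i,\qquad p=\sum_ia_i^2.$$
Let $\sum'$ denote summation over all such intervals, with weight $\theta^2\pi(F)$.

Two distinct covers of $F$ lie in exactly one such interval with bottom $F$. Therefore
$$\theta^2\|Af\|^2=\theta\,\mathcal C(f)+\sum\nolimits'(s^2-p).$$
For $F\lessdot G$ we have $\pi(G)w(F)/w(G)=\theta\pi(F)$. Therefore
$$-2\theta\langle Af,Df\rangle=-2\sum\nolimits'\sum_i(z-a_i)a_i=\sum\nolimits'(2p-2zs).$$
For each nonempty $K$, apply Lemma 3 to $\varphi=f(K)-f$ and multiply by $\theta^{r(K)}/Z$. Summing over $K$ gives
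$$\|Df\|^2\ge\mathcal C(f)+\sum\nolimits'(z^2-p).$$
When the three lines are added, the terms in $p$ cancel:

$$\|Cf\|^2\ \ge\ (1+\theta)\,\mathcal C(f)+\sum\nolimits'(z-s)^2. \tag{4.7}$$

If $Cf=\lambda f$ with $f\ne0$ and $\lambda>0$, then (4.7) gives $\lambda^2\ge(1+\theta)\lambda$. So $\lambda\ge1+\theta$.

This value is attained. If $e\notin F$, exactly one cover of $F$ contains $e$, and $C1_e(F)=-\theta$. If $e\in F$, then $C1_e(F)=1$ by (2.1). Thus $C1_e=(1+\theta)1_e-\theta$. This gives the $N$ stated eigenfunctions, which are linearly independent.

Conversely, let $f$ be an eigenfunction for $1+\theta$. By (4.7), $z=s$ on every interval of length two. These equations determine $f$, rank by rank, from its values at $\emptyset$ and at the points. The constants and the functions $1_e$ satisfy the same equations, and their combinations take arbitrary values at $\emptyset$ and the points. So $f$ is such a combination. Since $f$ has mean zero, it lies in the stated span.

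(b) By (2.5), (4.1) and (4.2),
$$\langle f,Hf\rangle\ge\mathcal C(f)\ge(1+\theta)\operatorname{Var}_\pi(f).$$
This is the bound on $\beta_1$.

For $u\in\mathbb R^E$ and $S\subseteq E$, write $u(S)=\sum_{e\in S}u_e$. A function of mean zero gives equality throughout if and only if it has the form $\sum_eu_e\big(1_e-\theta/(1+\theta)\big)$ with
$$u(G\setminus F)=0\quad\text{whenever }F\lessdot G\text{ and }|G\setminus F|\ge2. \tag{4.8}$$
If $e$ is a coloop and $e\notin F$, then $F\vee e=F\cup\{e\}$. So (4.8) holds for every $u$ supported on the coloops.

It remains to show that a solution $u$ of (4.8) which vanishes on the coloops is zero. The complement of a hyperplane $G$ is either a single coloop or has at least two elements. In both cases $u(E\setminus G)=0$. A flat $F$ of rank at most $d-2$ has $\rho(F)\ge2$ and
$$\sum_{G\gtrdot F}u(E\setminus G)=(\rho(F)-1)\,u(E\setminus F).$$
By downward induction, $u(E\setminus F)=0$ for every flat $F$. Taking $F=\emptyset$ and $F=\{e\}$ gives $u_e=0$. $\square$

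Theorem 3 and Lemma 1 combine into a rate of convergence.

THEOREM 4. *Consider a simple matroid of rank $d$ on $N\ge2$ elements, and let $0<\theta\le(N-1)/(N+1)$. If $c>0$ and*
$$k\ge\frac{N}{2(1+\theta)}\Big(d\log\big(N+\tfrac1\theta\big)+c\Big),$$
*then, from any starting flat $F$, the total variation distance satisfies $4\|M^k(F,\cdot)-\pi\|^2\le\exp(-c)$.*

PROOF. The condition on $\theta$ says that $\theta\le1-(1+\theta)/N$. So every nontrivial eigenvalue has absolute value at most $1-(1+\theta)/N$. The standard bound for reversible chains (Diaconis and Hanlon (1992, Lemma 1)) gives
$$4\|M^k(F,\cdot)-\pi\|^2\le\pi(F)^{-1}\exp\big(-2k(1+\theta)/N\big).$$
Each flat has at most $N$ covers, so (2.1) gives $\sum_{r(G)=j}w(G)\le N^j$. Hence $Z\le(1+\theta N)^d$, and $\pi(F)^{-1}\le Z\theta^{-d}\le(N+1/\theta)^d$. $\square$

REMARKS. 1. The constant in Theorem 3(b) cannot be improved uniformly by assuming connectivity. For a circuit with $N\ge3$ elements, the test function $1_e-1_{e'}$ gives
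$$N(1-\beta_1)\le1+\theta+\frac{(N-2)\,\theta^{N-2}}{(1+\theta)^{N-2}-\theta^{N-2}}.$$
The last term is exponentially small in $N$.

2. A random flat $X$ with law $\pi$ obeys the Efron–Stein inequality with the same constant as a product measure:
$$\operatorname{Var}f(X)\le\sum_{e\in E}\mathbb E\operatorname{Var}\big(f(X)\mid X\vee e\big).$$
Indeed, by (2.1), the event $X=X\vee e$ has conditional probability $\theta/(1+\theta)$ given $X\vee e$. So the term for $e$ is at least $\frac{\theta}{1+\theta}\mathbb E\big(f(X\vee e)-f(X)\big)^2$. These lower bounds sum to at least $\mathcal C(f)/(1+\theta)$.

3. Theorem 4 is not sharp in the two classical examples, where order $N\log N$ and $n\log n$ steps suffice from the base point for fixed $\theta<1$. We do not know whether order $N\log N$ steps suffice for every matroid. Note also that running $M$ requires the ratios $w(F)/w(G)$. These are explicit in the examples but hard to compute exactly in general.

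4. Let $\kappa=\min_e(N-\rho(e))$. Lemma 2 gives $N(1-\beta_1)=1+\kappa\theta+o(\theta)$ as $\theta\to0$. For $K_n$ we have $\kappa=n-1$, and $(1+(n-1)\theta)/N$ is the gap of the lumped Jack chain. We do not know whether $N(1-\beta_1)\ge1+\kappa\theta$ always holds.

## 5. Signed sums and the Potts model with negative $q$

In this section the matroid is loopless, but parallel elements are allowed. Its Potts partition function, or multivariate Tutte polynomial (Sokal (2005)), is

$$Z(q,t)=\sum_{S\subseteq E}q^{-r(S)}\prod_{e\in S}v_e,\qquad v_e=\exp(-t_e)-1. \tag{5.1}$$

The couplings $t_e\ge0$ form the antiferromagnetic range. For a graph and a positive integer $q$, the function $Z$ is a positive sum of exponentials of linear forms in $t$, so it is log-convex. For negative $q$ the reverse holds.

THEOREM 5. *For every loopless matroid and every $q<0$, the function $t\mapsto Z(q,t)$ is positive and log-concave on $[0,\infty)^E$.*

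Put $\theta=-1/q$. Let $\omega_t(F)$ be the sum of the terms of (5.1) for which $S$ has closure $F$. Recall that
$$\mu(\emptyset,F)=\sum_{S:\ \mathrm{cl}(S)=F}(-1)^{|S|}. \tag{5.2}$$
Thus $\omega_t(F)\to w(F)\theta^{r(F)}$ as all $t_e\to\infty$. The first step extends (4.2) from this limit to finite couplings. It uses the familiar operations of stretching and thickening, as in Jaeger, Vertigan and Welsh (1990).

LEMMA 4. *For $t\in[0,\infty)^E$, the weights $\omega_t(F)$ are nonnegative and $Z(q,t)\ge1$. The probability $\pi_t=\omega_t/Z(q,t)$ satisfies, for every real $f$,*
$$(1+\theta)\operatorname{Var}_{\pi_t}(f)\le\theta\sum_{F\lessdot G}\pi_t(F)\big(f(G)-f(F)\big)^2. \tag{5.3}$$

PROOF. For an integer $m\ge2$, put $R=(1+\theta)^m-\theta^m$ and define $\varepsilon_m$ by
$$1-\exp(-\varepsilon_m)=\theta^{m-1}/R.$$
The right side is at most $1/m$. So $\varepsilon_m$ is positive and tends to zero. Suppose first that $t_e=\varepsilon_m$ for all $e$.

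Replace each element by $m$ elements in series. For $B\subseteq E\times\{1,\dots,m\}$, let $S(B)$ be the set of $e$ all of whose copies lie in $B$. The new matroid is simple, with rank function
$$r'(B)=|B|-|S(B)|+r(S(B)).$$
Let $\Phi(B)$ be the closure of $S(B)$ in the original matroid.

Adding one element to $B$ has one of two effects. It may leave $S(B)$ unchanged and raise $r'$ by one. Otherwise it completes the copies of some $e$, replaces $\Phi(B)$ by $\Phi(B)\vee e$, and raises $r'$ by $r(\Phi(B)\vee e)-r(\Phi(B))$. In particular, $\Phi$ takes the same value on $B$ and on its closure.

Write $Y$ for flats of the new matroid and $w'$ for their weights. By (5.2),
$$\sum_{\Phi(Y)=F}w'(Y)\theta^{r'(Y)}=\sum_{\Phi(B)=F}(-1)^{|B|}(-\theta)^{r'(B)}=\sum_{\mathrm{cl}(S)=F}(-\theta)^{r(S)}(-\theta^{m-1})^{|S|}R^{|E|-|S|}.$$
The last sum is $R^{|E|}\omega_t(F)$. So $\omega_t\ge0$, and $\Phi$ carries the measure (2.2) of the new matroid to $\pi_t$.

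If $Y\lessdot Y'$, then $\Phi(Y')$ equals or covers $\Phi(Y)$. Moreover, each cover $G$ of $\Phi(Y)$ arises from at most one cover of $Y$. To see this, suppose $b\ne b'$ and $\Phi(Y\cup\{b\})=\Phi(Y\cup\{b'\})=G$. Then $b$ and $b'$ complete two distinct elements of $G\setminus\Phi(Y)$. The formula for $r'$ gives $r'(Y\cup\{b,b'\})=r'(Y)+1$. So $b$ and $b'$ lie in the same cover of $Y$.

It follows that $\mathcal C(f\circ\Phi)$, computed in the new matroid, is at most the right side of (5.3). Applying (4.2) to $f\circ\Phi$ proves (5.3) for these couplings.

Next replace each $e$ of the original matroid by $j_e\ge1$ parallel copies, each with coupling $\varepsilon_m$. The lattice of flats is unchanged. The nonempty sets of copies of $e$ contribute $\exp(-j_e\varepsilon_m)-1$ in total. So the lemma holds for $t_e=j_e\varepsilon_m$. These vectors are dense in $[0,\infty)^E$, and $\omega_t(\emptyset)=1$ for all $t$. The general case follows by continuity. $\square$

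PROOF OF THEOREM 5. Write $[f]=\sum_F\omega_t(F)f(F)$, so that $Z=[1]$. Put $\tilde f(S)=(-\theta)^{r(S)}f(\mathrm{cl}(S))$ and $v^S=\prod_{e\in S}v_e$. Then $[f]=\sum_S\tilde f(S)v^S$. Since $\partial v_e/\partial t_e=-(1+v_e)$,
$$\frac{\partial}{\partial t_e}[f]=-(1+v_e)\sum_{S\not\ni e}\tilde f(S\cup\{e\})\,v^S=-\sum_S\tilde f(S\cup\{e\})\,v^S.$$
Thus the derivative of $[f]$ in a direction $u\in\mathbb R^E$ is $[Tf]$, where
$$Tf(F)=\theta\sum_{G\gtrdot F}u(G\setminus F)f(G)-u(F)f(F).$$

Let $g=T1$, so that $g(F)=\theta u(E)-(1+\theta)u(F)$. For $F\lessdot G$ we have $g(G)-g(F)=-(1+\theta)\,u(G\setminus F)$. Hence
$$Tg(F)=g(F)^2-\frac\theta{1+\theta}\sum_{G\gtrdot F}\big(g(G)-g(F)\big)^2.$$
The second derivative of $\log Z$ in the direction $u$ is $[Tg]/Z-([g]/Z)^2$. This equals
$$\operatorname{Var}_{\pi_t}(g)-\frac{\theta}{1+\theta}\sum_{F\lessdot G}\pi_t(F)\big(g(G)-g(F)\big)^2,$$
which is at most zero by Lemma 4. $\square$

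REMARKS. 1. The last step needs the exact constant $1+\theta$ in (4.2). A gap known only up to a constant factor would not determine the sign.

2. Brändén and Huh (2020) prove that (5.1) is log-concave in the variables $v_e\ge0$ when $0<q\le1$. For negative $q$, the variables $t_e$ cannot be replaced by the $v_e$. For the triangle, take $1+v=(\frac12-2\tau,\ \tau,\ \tau)$. Then $Z$ is a positive constant plus $\theta^2\tau^2(\frac12-2\tau)$, and its logarithm is strictly convex for small $\tau\ge0$.
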